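# RANDOMIZED DECOMPOSITION ALGORITHMS FOR FINDING AN EXACT COMMON POINT OF TWO OVERLAPPING CONVEX SETS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION.

Many optimal control problems with linear dynamics reduce to finding a point common to a convex reachable set $R$ and a convex target $T$ in $E^n$. Often all that can be computed cheaply is a support point of either set, that is, a maximizer of a linear function. Building on Frank and Wolfe [2] and Gilbert [3], Meyer and Polak [1] gave an algorithm that uses such points to drive the distance between a point of $R$ and a point of $T$ to zero. They conjectured that it stops at an exact common point whenever $R$ meets the interior of $T$.

This paper disproves the conjecture and then answers the question behind it: how many support points does an exact solution require? Suppose that both sets have diameter at most $D$, and that $T$ contains a ball of radius $r$ whose unknown center lies in $R$. Put $\kappa=D/r$. For every fixed $\kappa$ above an absolute constant, **the answer is $\Theta(n)$ for deterministic algorithms and $\Theta(\log n)$ for randomized ones.**

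We also obtain the dependence on $\kappa$. Let $\kappa_0\le\kappa\le n^{1/8}$, where $\kappa_0$ is an absolute constant, and require success with probability $2/3$. Then:

- Distinguishing such a pair from a disjoint pair takes $\Theta(\kappa^2\log n)$ support points.
- Producing an exact common point takes at least $\Omega(\kappa^2\log n)$ and at most $O(\kappa^2\log n\cdot\min\{\kappa^2,\log^2n\})$.

The lower bounds hold even when membership in the sets can be tested. The randomized algorithms achieving the upper bounds make no such tests and store a constant number of vectors.

The closest earlier result is that of Braun, Pokutta and Weismantel [4]. They obtain approximate common points for general sets. Their exact result is for polytopes, with a bound that depends on the least positive distance between convex hulls of subsets of the vertices. Linear convergence under an interior point assumption is classical [5, 6], but it does not give termination. Cutting plane methods [7, 8, 9] treat general sets, with bounds at least linear in $n$. The lower bounds of [10, 11, 12] concern the accuracy of approximate minimization. We know of no earlier bound sublinear in $n$ for the exact problem with general sets given by support points.

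Several ideas are borrowed. The effect of a random start parallels its effect on the power method [13, 14], and Kelner and Spielman [15] used a random objective to certify that a polyhedron is bounded. Algorithm 3 uses the perceptron argument [16]. The lower bounds use resisting oracles [17] and conditional rotation invariance, as in [18]. Our main geometric tool, Theorem 5, says that the mean of the midpoints of logarithmically many chords with random directions lies well inside a convex body, even when an adversary places each chord in turn. It is a quantitative, sequential relative of the theorem of Ewald, Larman and Rogers [19] on segments in the boundary of a convex body, and like that theorem it rests on Macbeath regions.

## II. GEOMETRIC PROBLEMS AND PRELIMINARIES.

Throughout, $n\ge2$, $B$ is the closed unit ball of $E^n$, and $B(c,r)=c+rB$. The numbers $D$, $r$ and $\delta\in(0,\frac12]$ are given, with $\kappa=D/r\ge2$. We put
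$$L=\log(n\kappa/\delta),\qquad q=1-\frac1{32\kappa^2}.$$
All implied constants are absolute.

**Definition 1.** For a compact convex set $K$, let $h_K(s)=\max_{x\in K}\langle s,x\rangle$, and let $V_K(s)$ be the set of maximizers. A *call* submits a unit vector $e$ and returns some point of $V_K(e)$. A *test* submits a point and returns whether it lies in $K$.

An algorithm chooses its calls, tests and output measurably from the earlier answers and, if randomized, from a random seed. Arithmetic is exact, and only calls and tests are counted.

**Definition 2.** The *depth* of $z$ in $K$ is
$$\Delta_K(z)=\min_{\|a\|=1}\big(h_K(a)-\langle a,z\rangle\big).$$
This function is concave and 1-Lipschitz. For $\eta\ge0$, we have $\Delta_K(z)\ge\eta$ if and only if $B(z,\eta)\subset K$. We write $\Delta$ for $\Delta_T$.

**Problem 1:** The compact convex sets $T,R\subset E^n$ have diameter at most $D$, and there is an unknown $c\in R$ with $B(c,r)\subset T$. Find a point of $R\cap T$.

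**Problem 2:** The compact convex sets $T,R\subset E^n$ have diameter at most $D$. Either they satisfy the hypothesis of Problem 1, or they are disjoint. Decide which.

Our basic subprocedure is the iteration of [1, Algorithm 3], applied to compact convex sets $X,Y$ with a tolerance $0<\varepsilon\le D/2$.

**Algorithm 1:**

*Step 0:* Obtain $x\in X$ and $y\in Y$ by calls.

*Step 1:* If $\|y-x\|<\varepsilon$, stop.

*Step 2:* Put $e=(y-x)/\|y-x\|$. Obtain $v\in V_X(e)$ and $w\in V_Y(-e)$.

*Step 3:* Replace $x,y$ by a closest pair of points of the segments $[x,v]$ and $[y,w]$. Go to Step 1.

**Lemma 1.** Let $X,Y$ have diameter at most $D$, and let $h_X(e)+h_Y(-e)\ge r/2$ for every unit $e$. Then Algorithm 1 stops after $O(\kappa^2\log(D/\varepsilon))$ calls.

*Proof:* The sets cannot be strictly separated, so they meet, and initially $\|y-x\|\le2D$. In one iteration put $s=y-x$ and $b=(y-w)-(x-v)$. Then $\|b\|\le2D$. Since $\langle e,v-w\rangle\ge r/2$, we also have $\langle e,b\rangle\ge\|s\|+r/2$.

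Hence $t=\langle s,b\rangle/\|b\|^2$ lies in $[0,1]$. The vector $s-tb$ is a difference of points of the two segments, and
$$\|s-tb\|^2=\|s\|^2\Big(1-\frac{\langle e,b\rangle^2}{\|b\|^2}\Big)\le\|s\|^2\Big(1-\frac1{16\kappa^2}\Big)\le q^2\|s\|^2.\qquad\square$$

**Lemma 2.** In Problem 1, suppose that $z$ and $\eta>0$ are known, with $\Delta(z)\ge\eta$. Put $\theta=1/(2\kappa)$. Then Algorithm 1 with
$$X=(1-\theta)T+\theta z,\qquad Y=R,\qquad\varepsilon=\theta\eta$$
returns $y\in R\cap\operatorname{int}T$ after $O(\kappa^2\log(\kappa D/\eta))$ calls.

*Proof:* A call to $X$ is one call to $T$. For unit $e$,
$$h_X(e)\ge h_T(e)-\theta D\ge\langle e,c\rangle+r/2,\qquad h_R(-e)\ge-\langle e,c\rangle.\tag{1}$$
So Lemma 1 applies. Every $x\in X$ has $\Delta(x)\ge\theta\eta$, so $\|y-x\|<\varepsilon$ implies $y\in\operatorname{int}T$. $\square$

*Remark:* Problem 1 is thus reduced to finding a point of known positive depth in $T$. The cost of the reduction is only logarithmic in that depth. When $z$ is produced at random, we cut off the run of Lemma 2 once its bound on the number of calls is reached.

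## III. DETERMINISTIC ALGORITHMS.

Algorithm 3 of [1] performs Steps 2 and 3 above on $T$ and $R$, from arbitrary starting points in the two sets. It stops when $y\in T$, or when $\langle e,w-v\rangle>0$. Conjecture 1 of [1] asserts that it reaches a common point in finitely many steps if $R$ meets $\operatorname{int}T$.

**Theorem 1.** There are two tetrahedra in $E^3$ with overlapping interiors, and starting points, for which every step of that algorithm is uniquely determined and the algorithm never stops.

*Proof:* Let $S=\operatorname{diag}(-1,-1,1)$ and
$$T=\operatorname{conv}\{(1,3,1),\ (1,-3,1),\ (-1,0,-1),\ (0,0,1)\},\qquad R=ST.$$
The point $(0,0,\frac12)$ is interior to both sets, and $T\subset\{x^3\ge x^1\}$. We show that the following property of $(x,y)$ is preserved:
$$x=(-\alpha,\beta,-\alpha)\in T,\qquad 0<|\beta|<3\alpha,\qquad y=Sx.\tag{2}$$
It holds for $x=(-\frac12,\frac12,-\frac12)$. It implies $y^3<y^1$, and so $y\notin T$.

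By symmetry, let $\beta>0$. Then $y-x=2(\alpha,-\beta,0)$. The unique support points are $v=(1,-3,1)$ and $w=Sv$, and $\langle e,w-v\rangle<0$.

The segments $[x,v]$ and $[Sx,Sv]$ are not parallel, so their closest pair is unique. By symmetry it has the form $(x',Sx')$. Thus the first two coordinates of $x'$ give the point of the planar segment $[(-\alpha,\beta),(1,-3)]$ nearest to the origin. The endpoints of this segment have negative inner product, so that point is the foot of the perpendicular from the origin.

The vector $(3+\beta,1+\alpha)$ is normal to the segment, and its inner product with $(-\alpha,\beta)$ is $\beta-3\alpha<0$. The foot is therefore a negative multiple of this vector. Since $\alpha\le1$, we have $0<(1+\alpha)/(3+\beta)<3$. Finally, $x'$ lies in the plane $x^3=x^1$, as $x$ and $v$ do. Hence $(x',Sx')$ satisfies (2). $\square$

Other deterministic algorithms do terminate, but their cost must grow linearly with the dimension.

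**Theorem 2.**

(i) If $\kappa\ge6$, every deterministic algorithm for Problem 1 or Problem 2 needs at least $(n-1)/2$ calls and tests on some instance.

(ii) Problem 1 can be solved deterministically with $O(n\log\kappa+\kappa^2\log(n\kappa))$ calls.

*Proof:* (i) Scale so that $D=3$, and let the algorithm make $k\le(n-2)/2$ calls and tests. We keep a list of points for each set. We also keep the span $Z$ of all vectors that have appeared, including the one just submitted.

- On a call with direction $e$, choose a unit $f\perp Z$, adjoin it to $Z$, and append $e+f$ to the list of the set called. Return the earliest maximizer of $\langle e,\cdot\rangle$ in that list.
- On a test, answer yes if and only if the point lies in the convex hull of the current list of that set.

At the end adjoin the output point, if any, to $Z$. Then $\dim Z\le2k+1<n$. Choose a unit $c\perp Z$, and let $T_0,R_0$ be the convex hulls of the final lists. Put
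$$T=\operatorname{conv}\big(T_0\cup B(c,\tfrac12)\big),\qquad R=\operatorname{conv}\big(R_0\cup B(c,\tfrac12)\big).$$
These sets lie in $\frac32B$, so they form an instance of Problem 1. Since $\langle c,\cdot\rangle>0$ on $B(c,\frac12)$, we have $T\cap Z=T_0$ and $R\cap Z=R_0$.

All the answers are correct for $(T,R)$. The answer to a call $e$ has value at least $1$. A later point $e'+f'$ has value $\langle e,e'\rangle\le1$, and points of the ball have value at most $\frac12$. A point listed after a test cannot carry positive weight in a convex representation of the tested point: take the last point with positive weight and form the inner product with its vector $f$.

The same argument shows that the listed points are linearly independent, so $T_0\cap R_0=\emptyset$. The output lies in $Z$, and therefore is not in $R\cap T$.

For Problem 2, the same answers are also correct for the disjoint pair $(T_0,R_0)$. Here an empty $T_0$ is replaced by $\{c\}$, and an empty $R_0$ by $\{-c\}$.

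(ii) Put $C_0=r^2I$. While the least eigenvalue of $C_k$ is at most $2r^2$, take a unit eigenvector $e$ for it. Obtain $v\in V_T(e)$ and $w\in V_T(-e)$, and put
$$d_{k+1}=v-w,\qquad C_{k+1}=C_k+d_{k+1}d_{k+1}^{\top}.$$
Since $\langle e,d_{k+1}\rangle\ge2r$, the determinant at least triples. By the arithmetic-geometric mean inequality,
$$3^k\le\det(C_k/r^2)\le(1+k\kappa^2/n)^n.$$
So the process stops with $k=O(n\log\kappa)$.

At that point $\sum_i\langle a,d_i\rangle^2>r^2$ for every unit $a$. The mean $z$ of the $2k$ answers then satisfies
$$h_T(a)-\langle a,z\rangle\ge\frac1{2k}\sum_i|\langle a,d_i\rangle|\ge\frac r{2k}.$$
Now apply Lemma 2. $\square$

## IV. RANDOMIZED ALGORITHMS FOR PROBLEMS 1 AND 2.

The next algorithm examines a point $z$ and a compact convex set $K$. It tries to write a random vector, and also its negative, approximately as a nonnegative combination of vectors $v-z$ with $v\in K$. A parameter $\gamma\in(0,1)$ is given.

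**Algorithm 2:**

*Step 0:* Draw $g$ uniformly from the unit sphere. Run Steps 1 to 3 from $u=g$, and then from $u=-g$. If both runs end without rejection, accept.

*Step 1:* If $\|u\|\le\gamma/2$, end the run. Otherwise put $e=u/\|u\|$ and obtain $v\in V_K(e)$.

*Step 2:* If $\langle e,v-z\rangle<r/2$ or $\|v-z\|>2D$, reject and report $e$.

*Step 3:* Put $t=r\|u\|/(8D^2)$, replace $u$ by $u-t(v-z)$, and go to Step 1.

**Lemma 3.** Algorithm 2 makes $O(\kappa^2\log(2/\gamma))$ calls. If $\Delta_K(z)<\gamma r/8$, it accepts with probability at most $\gamma\sqrt n$.

*Proof:* In Step 3,
$$\|u-t(v-z)\|^2\le\|u\|^2-tr\|u\|+4D^2t^2=\Big(1-\frac1{16\kappa^2}\Big)\|u\|^2\le q^2\|u\|^2.$$
This bounds the number of calls. It also shows that in each run
$$\sum_it_i\le\frac r{8D^2(1-q)}=\frac4r.$$

Let $a$ be a unit vector attaining $\Delta_K(z)$. It does not depend on $g$. On acceptance, each of $g$ and $-g$ has the form $u+\sum_it_i(v_i-z)$ with $\|u\|\le\gamma/2$. Taking inner products with $a$ gives
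$$|\langle a,g\rangle|\le\frac\gamma2+\frac4r\cdot\frac{\gamma r}8=\gamma.$$
For a uniform unit vector $g$, this event has probability at most $\gamma\sqrt n$. $\square$

**Theorem 3.** Problem 2 can be solved with error probability at most $\delta$ by $O(\kappa^2\log(n/\delta))$ calls.

*Proof:* Apply Algorithm 2 with $K=T-R$, $z=0$ and $\gamma=\delta/\sqrt n$. A call to $K$ consists of one call to each set. Under the hypothesis of Problem 1 we have $rB\subset K\subset2DB$, and the algorithm always accepts. If the sets are disjoint, then $\Delta_K(0)<0$, and Lemma 3 applies. $\square$

In Problem 1 no deep point is known in advance. However, each rejection gives a direction in which to move.

**Algorithm 3:**

*Step 0:* Obtain $z\in T$, and put $\gamma=\delta/(5\kappa^2\sqrt n)$.

*Step 1:* Apply Algorithm 2 to $T$ and $z$, with a fresh random vector. If it accepts, return $z$.

*Step 2:* Replace $z$ by $z-\frac r2e$, where $e$ is the reported vector. Go to Step 1.

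**Theorem 4.** In Problem 1, Algorithm 3 makes $O(\kappa^4L)$ calls. With probability at least $1-\delta$, it returns a point of depth at least $\delta r/(40\kappa^2\sqrt n)$ in $T$. Consequently Problem 1 can be solved with probability at least $1-\delta$ by $O(\kappa^4L)$ calls.

*Proof:* Initially $\|z-c\|\le D$. While this holds we have $\|v-z\|\le2D$, so a rejection means that
$$\langle e,c\rangle+r\le\langle e,v\rangle<\langle e,z\rangle+r/2.$$
Thus $\langle e,z-c\rangle>r/2$, and Step 2 lowers $\|z-c\|^2$ by more than $r^2/4$. So the bound $\|z-c\|\le D$ persists, and Step 1 is executed at most $4\kappa^2+1\le5\kappa^2$ times.

Each candidate $z$ is fixed before its random vector is drawn. By Lemma 3, the probability of ever accepting a candidate of depth less than $\gamma r/8$ is at most $5\kappa^2\gamma\sqrt n=\delta$. Lemma 2 gives the last assertion. $\square$

## V. RANDOM CHORDS AND A SECOND ALGORITHM FOR PROBLEM 1.

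Algorithm 3 may have to restart about $\kappa^2$ times. We now replace this factor by $L^2$.

Algorithm 1 can compute, to high accuracy, a chord of $T$ with a prescribed random direction, but it gives no control over where the chord lies. We shall show that each such chord halves a measure of the size of the set of nearly supporting hyperplanes common to all the preceding chords.

For a set $S$ in a $d$-dimensional space, $|S|$ denotes its volume divided by the volume $\omega_d$ of the unit ball. We use two classical theorems (see [20]).

- *Blaschke–Santaló:* If $M=-M$ is a convex body with polar $M^\circ$, then $|M|\,|M^\circ|\le1$.
- *John:* If $x+E$, with $E=-E$, is the ellipsoid of largest volume in a convex body $P\subset E^n$, then $P\subset x+nE$.

In the next two lemmas, $g$ is uniform in $\rho B$, where $0<\rho\le1$, and $0<\delta'<1$.

**Lemma 4.** Let $Q$ be a convex body in a subspace $F$ of dimension $d\ge1$, and let $\tau>0$. With probability at least $1-\delta'$, every convex body $Q'\subset Q$ such that
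$$|\langle g,w\rangle|\le\tau\quad\text{whenever }u\in Q'\text{ and }u\pm w\in Q\tag{3}$$
satisfies $|Q'|^2\le(24n\tau/\rho)^d\,|Q|/\delta'$.

*Proof:* For $u\in Q$, let $M(u)=\{w:u\pm w\in Q\}$ be the Macbeath region. Suppose that $x=u+w/2$ with $w\in M(u)$. Then
$$x=\tfrac12u+\tfrac12(u+w),\qquad u=\tfrac23x+\tfrac13(u-w),$$
and convexity gives $\frac12M(u)\subset M(x)\subset\frac32M(u)$. Hence, if $u+\frac12M(u)$ meets $u'+\frac12M(u')$, then $M(u)\subset3M(u')$.

Let $\pi$ be the orthogonal projection onto $F$. The ball $B$ contains the convex hull of the unit balls of $F$ and $F^\perp$, and this hull has volume $\omega_d\omega_{n-d}/\binom nd$. So for measurable $S\subset F$,
$$\Pr(\pi g\in S)\le\frac{\omega_d\omega_{n-d}}{\omega_n\rho^d}\,|S|\le(n/\rho)^d|S|.\tag{4}$$

Define $\beta>0$ by $\beta^2=(6n\tau/\rho)^d|Q|/\delta'$. Choose a maximal family of points $u_i$ such that $|M(u_i)|\ge\beta$ and the sets $u_i+\frac12M(u_i)$ are disjoint. It has at most $2^d|Q|/\beta$ members. By (4) and the Blaschke–Santaló inequality, the probability that $\pi g\in3\tau M(u_i)^\circ$ for some $i$ is at most
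$$\frac{2^d|Q|}\beta\cdot\frac{(3n\tau/\rho)^d}\beta=\delta'.$$

Suppose that this event does not occur, and let $Q'$ satisfy (3). For $u\in Q'$ we have $\pi g\in\tau M(u)^\circ$. If $|M(u)|\ge\beta$, maximality would give $M(u_i)\subset3M(u)$ for some $i$, and then $\pi g\in3\tau M(u_i)^\circ$. Therefore $|M(u)|<\beta$ on $Q'$.

On the other hand, the change of variables $(u,w)\mapsto(u+w,u-w)$ shows that the mean of $|\{w:u\pm w\in Q'\}|$ over $u\in Q'$ is $2^{-d}|Q'|$. Thus $|Q'|\le2^d\beta$, which is the assertion. $\square$

**Definition 3.** For a convex body $P\subset E^n$ whose John ellipsoid has semiaxes $\sigma_1\ge\dots\ge\sigma_n$, and for $t>0$, put
$$\psi(P,t)=\sum_{i=1}^n\max\{0,\log(\sigma_i/t)\}.$$

**Lemma 5.** Let $P\supset B$ be a convex body, $t\ge1$, and $H\ge528n^3/(\rho\delta')$. With probability at least $1-\delta'$, the following holds for every $z\in B$ such that $|\langle a,g\rangle|\le1-\langle a,z\rangle$ for all $a\in P$. The body $P'=\{a\in P:\langle a,z\rangle\ge-1\}$ satisfies
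$$\psi(P',Ht)\le\tfrac12\,\psi(P,t/H).$$

*Proof:* Let $E,E'$ be the John ellipsoids of $P,P'$, translated to the origin, with semiaxes $\sigma_i,\sigma_i'$. Let $F$ be the span of the axes of $E$ with $\sigma_i>t$. Put $d=\dim F$, and let $\pi$ be the projection onto $F$. Both $P$ and $E'$ lie in $P-P\subset2nE$, so their points are within $2nt$ of $F$.

Let $G$ be the span of the axes of $E'$ with $\sigma_i'>Ht$. For a unit $e\in G$ we have $Hte\in E'$. So $e$ is within $2n/H\le\frac12$ of $F$, and $\|\pi e\|\ge\frac12$. It follows that $\dim G\le d$. By the minimax principle, the semiaxes $\mu_i$ of $\pi E'$ satisfy $\mu_i\ge\sigma_i'/2$ for $i\le\dim G$.

If $d=0$, then $\psi(P',Ht)=0$ and we are done. Otherwise put
$$Q=\pi P+t(B\cap F),\qquad Q'=\pi P'+t(B\cap F).$$
The body $Q$ depends on neither $g$ nor $z$, and it lies in a translate of $(n+1)\pi E$. The body $Q'$ contains an ellipsoid with semiaxes $\mu_i+t$. Hence
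$$|Q|\le(2nt)^d\exp\psi(P,t),\qquad|Q'|\ge t^d\exp\psi(P',Ht).\tag{5}$$

Put $\varphi(a)=1-\langle a,z\rangle$. Every point of $Q$ is within $3nt$ of $P$, and every point of $Q'$ is within $3nt$ of $P'$. Since $\|z\|,\|g\|\le1$, we obtain
$$|\langle g,\cdot\rangle|\le\varphi+6nt\ \text{ on }Q,\qquad\varphi\le2+3nt\ \text{ on }Q'.$$
Let $u\in Q'$ and $u\pm w\in Q$. Because $\varphi$ is affine,
$$|\langle g,w\rangle|\le\tfrac12|\langle g,u+w\rangle|+\tfrac12|\langle g,u-w\rangle|\le\varphi(u)+6nt\le11nt.$$
So (3) holds with $\tau=11nt$. On the event of Lemma 4, the bounds (5) give
$$2\psi(P',Ht)\le\psi(P,t)+d\log\frac{528n^3}\rho+\log\frac1{\delta'}\le\psi(P,t)+d\log H\le\psi(P,t/H).\qquad\square$$

**Theorem 5.** Let $T\subset E^n$ be compact and convex, with diameter at most $1$. Let $0<\rho\le1$, and put
$$H=\Big(\frac{10n}{\rho\delta}\Big)^6,\qquad J=\lceil\log_2H\rceil.\tag{6}$$
Let $z_0\in T$. Suppose that for $j=1,\dots,J$, a vector $g_j$ is drawn uniformly from $\rho B$, independently of the past, and a point $z_j$ with $z_j\pm g_j\in T$ is then chosen by any measurable rule. With probability at least $1-\delta$, the mean $\bar z$ of $z_0,\dots,z_J$ satisfies
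$$\Delta(\bar z)\ge H^{-2J-2}.$$

*Proof:* Put $\nu=10n/(\rho\delta)\ge40$. Then $\log H\le J\le\nu$, and consequently
$$H\ge\frac{528n^3J}{\rho\delta},\qquad n(2J+1)\log H\le3\nu^3\le2^J.\tag{7}$$
Translate so that $z_0=0$. Then $T\subset B$. Put $\Gamma=H^{2J+1}$ and
$$P_0=\{a:h_T(a)\le1,\ \|a\|\le\Gamma\},\qquad P_j=\{a\in P_{j-1}:\langle a,z_j\rangle\ge-1\}.$$
All these bodies contain $B$. Since $z_j\pm g_j\in T$, we have $|\langle a,g_j\rangle|\le1-\langle a,z_j\rangle$ on $P_0$.

The body $P_{j-1}$ is determined before $g_j$ is drawn. Apply Lemma 5 to it, conditionally on the past, with $t=H^{2j-1}$ and $\delta'=\delta/J$. With probability at least $1-\delta$,
$$\psi(P_j,H^{2j})\le\tfrac12\psi(P_{j-1},H^{2j-2})\qquad(j=1,\dots,J).$$
Since $\psi(P_0,1)\le n\log\Gamma$, (7) gives $\psi(P_J,H^{2J})\le1$. The semiaxes of the John ellipsoid of $P_J$ are therefore at most $3H^{2J}$. Hence every point of $P_J$ has norm at most $6nH^{2J}<\Gamma$.

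Now suppose that $\Delta(\bar z)<H^{-2J-2}$. As $J+1\le H$, there is an $a$ with $\|a\|=\Gamma$ and
$$\sum_{j=0}^J\big(h_T(a)-\langle a,z_j\rangle\big)\le1.$$
Each term is nonnegative. The term $j=0$ gives $0\le h_T(a)\le1$, and the other terms then give $\langle a,z_j\rangle\ge-1$. Thus $a\in P_J$, a contradiction. $\square$

**Algorithm 4:**

*Step 0:* Define $H$ and $J$ by (6), with $\rho=1/(2\kappa)$. Put $\eta=\frac12DH^{-2J-2}$ and $\varepsilon=\eta/\kappa$. Obtain $\zeta_0\in T$.

*Step 1:* For $j=1,\dots,J$, draw $g_j$ uniformly from $\frac r2B$. Apply Algorithm 1 to $X=T+g_j$ and $Y=T-g_j$ with tolerance $\varepsilon$. Let $\zeta_j$ be the midpoint of the final pair.

*Step 2:* Return the mean of $\zeta_0,\dots,\zeta_J$.

**Theorem 6.** In Problem 1, Algorithm 4 makes $O(\kappa^2L^3)$ calls. With probability at least $1-\delta$, it returns a point of depth at least $\eta=D\exp(-O(L^2))$ in $T$. Consequently Problem 1 can be solved with probability at least $1-\delta$ by
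$$O\big(\kappa^2L\,\min\{\kappa^2,L^2\}\big)\tag{8}$$
calls, and the point found then lies in $R\cap\operatorname{int}T$.

*Proof:* Both $T+g_j$ and $T-g_j$ contain $B(c,r/2)$. By Lemma 1, each of the $J=O(L)$ runs takes $O(\kappa^2L^2)$ calls.

For the final pair $x,y$ of run $j$, the points $y+g_j$ and $x-g_j$ lie in $T$. Hence
$$\zeta_j\in T,\qquad\zeta_j\pm g_j\in T+\tfrac\varepsilon2B.$$
For the analysis only, put $\theta=\varepsilon/r$, $z_0=\zeta_0$, and $z_j=(1-\theta)\zeta_j+\theta c$ for $j\ge1$. Then
$$z_j\pm g_j\in(1-\theta)T+\theta\big(c+\tfrac r2B\big)+\tfrac\varepsilon2B=(1-\theta)T+\theta B(c,r)\subset T.$$
Also $\|z_j-\zeta_j\|\le\theta D=\eta$.

Theorem 5, applied to $T/D$, gives $\Delta(\bar z)\ge2\eta$ with probability at least $1-\delta$. The returned point then has depth at least $\eta$. To obtain (8), use whichever of Algorithms 3 and 4 has the smaller bound, followed by Lemma 2. $\square$

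*Remark:* If $T$ can be tested, as in [1], then $r$ need not be known. Try $r=D/2,D/4,\dots$ with $\delta=1/100$, cutting off each trial at its bound and testing its output, which always lies in $R$. The bound (8) grows by a factor less than $25$ from one trial to the next. So whenever $R$ meets $\operatorname{int}T$, this procedure stops almost surely, its output is always an exact common point, and its expected cost is of the order (8) for the true $\kappa$. In this randomized form, the finite termination sought in [1] does hold.

## VI. A LOWER BOUND FOR RANDOMIZED ALGORITHMS.

**Theorem 7.** There are absolute constants $\kappa_0$ and $c_0>0$ with the following property. If $\kappa_0\le\kappa\le n^{1/8}$, then no randomized algorithm limited to $c_0\kappa^2\log n$ calls and tests solves every instance of Problem 1 with probability at least $2/3$. The same holds for Problem 2.

*Proof:* Scale so that $D=4$. Then $n^{-1/8}\le r\le4/\kappa_0$. By taking $\kappa_0$ large, we may assume that $r$ is small and $n$ is large. The $o(1)$ terms below tend to zero as $n\to\infty$, uniformly in $r$ and in the algorithm. Put
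$$m=\lceil n^{1/8}\rceil,\qquad N=\lceil\exp(26r^2n)\rceil,\qquad k=\Big\lfloor\frac{\log n}{2600r^2}\Big\rfloor\le n^{1/4}\log n.$$

*The instances.* Let $A$ be a uniformly random $m$-dimensional subspace, and let $\pi$ be the projection onto it. Given $A$, choose the following independently:

- vectors $b,c\in A$, uniform on the spheres of radii $1/n$ and $1$ respectively;
- points $p_1,\dots,p_{2N}$ such that $p_l$ (for $l\le N$) and $p_l-b$ (for $l>N$) are centered Gaussian with covariance $(I-\pi)/n$.

Put
$$T_0=\operatorname{conv}\{p_l:l\le N\},\qquad R_0=\operatorname{conv}\{p_l:l>N\},$$
$$T=\operatorname{conv}(T_0\cup B(c,r)),\qquad R=\operatorname{conv}(R_0\cup B(c,r)).$$
The sets $T_0,R_0$ are disjoint, because $\pi T_0=\{0\}$ and $\pi R_0=\{b\}$. A call returns the maximizing $p_l$ of least index whenever some $p_l$ of the set called is a maximizer.

Fix a deterministic algorithm making $k$ calls and tests, defined on all sequences of answers. We shall prove that with probability $1-o(1)$ it receives the same answers from $(T,R)$ as from $(T_0,R_0)$.

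Consider its run on $(T_0,R_0)$. Let $Z_j$ be the span of the vectors submitted or returned in the first $j$ steps. Let $Z_j^-$ be the span of $Z_{j-1}$ and the $j$th submitted vector. These spaces have dimension at most $2k$. We use the standard bound that the norm of a Gaussian vector with covariance at most $I/n$ exceeds its mean by $t$ with probability at most $\exp(-nt^2/2)$, and likewise for falling short of it by $t$.

**(a)** *With probability $1-o(1)$, all $\|p_l\|$ lie in $[\frac34,\frac32]$, and $h_{T_0}(e),h_{R_0}(e)>2r$ for every unit $e$ with $\|\pi e\|\le r$.*

The first assertion follows from a union bound, since $r$ is small. For the second, take an $r$-net of the unit sphere of $A^\perp$ with at most $(3/r)^n$ points. A given $p_l$ has inner product at least $5r$ with a given net point with probability at least $\exp(-25r^2n)$. Except with probability
$$2(3/r)^n\exp\big(-\exp(r^2n)\big)=o(1),$$
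both support functions are therefore at least $5r$ on the net. They are then at least $3r$ on the unit sphere of $A^\perp$. For $e$ as stated, they are at least $3r\sqrt{1-r^2}-r/n>2r$.

**(b)** *With probability $1-o(1)$, whenever a point $p_l$ is returned for the first time, at step $j$ say, its projection onto $Z_j^-$ has norm at most $9r$.*

Fix $l$, $j$, and a string of $k$ bits. Simulate the algorithm up to its $j$th submission with $p_l$ deleted, answering the tests from the string. Given $A$ and $b$, the resulting space $Z_j^-$ is independent of $p_l$. The projection of $p_l$ onto it therefore has norm at most
$$\frac1n+\sqrt{\frac{2k}n}+8r\le9r,$$
except with probability $\exp(-32r^2n)$.

If $p_l$ is first returned at step $j$, the true space $Z_j^-$ is one of these simulated spaces. Since $r^2n\ge n^{3/4}$, the total failure probability is at most
$$2Nk\,2^k\exp(-32r^2n)=o(1).$$

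**(c)** *With probability $1-o(1)$, $\|\pi u\|\le r\|u\|$ for all $u\in Z_k$.*

For a subspace $Z$, let $\Phi(Z)=\sum_f\|\pi f\|^2$, summed over an orthonormal basis of $Z$. Then $\|\pi u\|^2\le\Phi(Z)\|u\|^2$ on $Z$. We bound the increase of $\Phi$ caused by submissions and by answers separately.

Given the first $j$ answers, the law of $(A,b,p_1,\dots,p_{2N})$ is invariant under the orthogonal maps that fix $Z_j$ pointwise. This holds for $j=0$ and follows by induction. Indeed, the next submitted vector is determined by the earlier answers. A map that also fixes this vector leaves the answer to a test unchanged, and carries the answer to a call to its image. Conditioning on the new answer therefore preserves invariance under the maps that fix that answer too.

Consequently, the conditional mean of $\|\pi f\|^2$ is the same for all unit $f\perp Z_{j-1}$, and is at most $m/(n-2k)$. So $\xi_j=\Phi(Z_j^-)-\Phi(Z_{j-1})$ has mean at most $m/(n-2k)$. Since $km/n=o(n^{-1/2})$, Markov's inequality gives, with probability $1-o(1)$,
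$$\sum_{j\le k}\xi_j\le\tfrac12n^{-1/2}.$$

An answer enlarges the space only if it is a point $p$ returned for the first time. By (a) and (b), we can write $p=u+\beta f$, where $u\in Z_j^-$, $\|u\|\le9r$, $f\perp Z_j^-$ is a unit vector, and $\beta\ge\frac12$. As $\|\pi p\|\le1/n$,
$$\Phi(Z_j)-\Phi(Z_j^-)=\|\pi f\|^2\le4\Big(\frac1n+9r\sqrt{\Phi(Z_j^-)}\Big)^2\le\frac8{n^2}+648r^2\,\Phi(Z_j^-).$$
Iterating, we obtain
$$\Phi(Z_k)\le(1+648r^2)^k\Big(\sum_j\xi_j+\frac{8k}{n^2}\Big)\le n^{1/4}\cdot n^{-1/2}\le r^2.$$

**(d)** *With probability $1-o(1)$, adjoining the ball changes no answer.*

By (c), every direction $e$ that is called has $\|\pi e\|\le r$. Hence $h_{B(c,r)}(e)\le2r$, and by (a) the answer is unchanged.

Now consider a test of a point $x$. If $x\in T\setminus T_0$, then $\pi x$ is a positive multiple of a point of $B(c,r)$. If $x\in R\setminus R_0$, then $\pi x-b$ is a positive multiple of a point of $B(c,r+1/n)$. In either case a nonzero vector of $A$ makes an angle of at most $60^\circ$ with $c$.

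That vector is determined by $A$, $b$ and the points $p_l$, and so is independent of $c$ given $A$. By the standard bound for spherical caps, the event has probability at most $\exp(-m/8)$. Finally, $k\exp(-m/8)=o(1)$.

*Conclusion.* By (a), with probability $1-o(1)$ both pairs of sets lie in $2B$ and are admissible instances. Take a randomized algorithm with at most $k-2$ calls and tests, and condition on its seed.

For Problem 1, append tests of its output against both sets. These two answers cannot both be yes for the disjoint pair $(T_0,R_0)$. By (d), the output lies in $R\cap T$ with probability $o(1)$.

For Problem 2, the two verdicts agree with probability $1-o(1)$. The average success probabilities on the two pairs thus sum to at most $1+o(1)<\frac43$.

Since $k=\lfloor\kappa^2\log n/41600\rfloor$, the theorem follows. $\square$

## VII. OPTIMAL CONTROL PROBLEMS.

As in [1], let $R(\lambda)$ be an increasing family of compact convex sets, indexed by a cost $\lambda$ in a compact set of reals. Assume that a point of the smallest set is known.

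A *level call* submits a half-space. It returns the least $\lambda$ for which $R(\lambda)$ meets the half-space, together with a point of the intersection. This is the operation performed in Steps 4 and 5 of [1, Algorithm 1].

**Theorem 8.** Suppose that $T$ and the sets $R(\lambda)$ have diameter at most $D$. Suppose that for some unknown $\lambda_r$, the set $R(\lambda_r)$ contains a point $c$ with $B(c,r)\subset T$. Then, with probability at least $1-\delta$, one can find
$$\lambda\le\lambda_r\qquad\text{and}\qquad y\in R(\lambda)\cap\operatorname{int}T.$$
The number of calls to $T$ and level calls is bounded by (8).

*Proof:* Compute a deep point of $T$ by Algorithm 3 or 4; these use $T$ only. Then proceed as in Lemma 2, starting $y$ at the known point. In Step 2 of Algorithm 1, obtain $w$ by a level call for the half-space
$$\{w:\langle e,w\rangle\le\langle e,v\rangle-r/2\}.$$
By (1), this half-space contains $c$. So every level returned is at most $\lambda_r$, and all the points $y$ and $w$ lie in $R(\lambda_r)$.

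The proof of Lemma 1 applies unchanged, since $\langle e,v-w\rangle\ge r/2$. Take for $\lambda$ the largest level returned, or the least level of the family if no level call was made. $\square$

*Minimum energy and minimum fuel.* Let the final state be an affine function of $u\in[-1,1]^N$. Let the cost be $\sum_j(u^j)^2$ or $\sum_j|u^j|$, with optimal value $\hat\lambda$. Suppose that some admissible control reaches depth $r_0$ in $T$.

For $0<\varepsilon<1$, mixing this control with weight $\varepsilon$ into an optimal one gives depth at least $\varepsilon r_0$ at cost at most $\hat\lambda+\varepsilon N$. Apply Theorem 8 with $r=\varepsilon r_0$, and combine the controls with the same weights as the states. With probability at least $1-\delta$, the resulting control satisfies the terminal constraint exactly and costs at most $\hat\lambda+\varepsilon N$. The number of calls is $O((D/\varepsilon r_0)^2L^3)$.

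*Discrete minimum time.* Let $\hat N$ be the least $N$ for which the reachable set $R(N)$ meets $T$. Suppose that $T$ and $R(\hat N)$ satisfy the hypothesis of Problem 1. Compute a deep point once, and then run the procedure of Lemma 2 for $N=0,1,\dots$, cutting off each run at its bound.

Whenever the deep point is correct, a run that stops yields a point of $R(N)\cap T$, and the run for $\hat N$ does stop. So with probability at least $1-\delta$, we obtain $\hat N$ itself and an exactly optimal control.

## VIII. CONCLUSION.

The finite termination conjecture of [1] is false, and every deterministic replacement needs a number of steps linear in the dimension. For each fixed $\kappa\ge\kappa_0$, randomization lowers this number to $\Theta(\log n)$.

This gap concerns exact solutions when no interior ball of the target is supplied. If a tolerance is allowed, or such a ball is known, Lemmas 1 and 2 give deterministic bounds that do not involve $n$.

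For $\kappa_0\le\kappa\le n^{1/8}$ and constant error probability, the randomized complexity of Problem 2 is $\Theta(\kappa^2\log n)$. For Problem 1, our bounds in this range differ by a factor $O(\min\{\kappa^2,\log^2n\})$. We do not know whether that factor can be removed.
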